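# Exact Limits of Robustness to Covariate Shift in Random-effects Transfer Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for linear discriminant analysis combines discriminant directions from several related populations. Zhang, Auddy and Li (2025) derived one combination that is best when the test data follow the target model, and recommended another when the test distribution may shift. We determine how well any classifier can do under such a shift, when the random effects are Gaussian and the shift is independent of them. For an arbitrary additive shift law in dimension $p$, we give the optimal error up to $O(p^{-1/4})$, uniformly in the law. For an unknown shift in a star-shaped class, the minimax error is an explicit function of the minimax risk of estimating the shift in white noise. One classifier attains this error over $e^{o(p)}$ classes at once, so robustness costs nothing at the unshifted model. Against $e^{Rp}$ mean shifts, the best guaranteed error is $\Phi(-\sqrt{D(R)})$, where $D$ is a Gaussian distortion-rate function. Finally, closed-form weights computed from the single point to be classified match the best weights for every shift. Their error can be near zero where every linear classifier has worst-case error near one half.

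## 1 Introduction

A classifier trained on data from several sites is often applied to measurements made under new conditions. The features may acquire offsets, their variances and correlations may change, and some may be corrupted. Often there is no sample from the new conditions other than the observation to be classified. It is then important to know how much accuracy must be lost, and whether protection against a shift lowers the accuracy when no shift occurs.

In high dimensions, Dobriban and Wager (2018) computed the error of regularized discriminant analysis (RDA) under a random-effects model, and Lolas (2020) treated general eigenvalue shrinkage. Zhang, Auddy and Li (2025) introduced TL-RDA, which is a weighted sum of the RDA directions of $K$ populations. Their *prediction weight* minimizes the error when there is no shift. Their *estimation weight* minimizes a worst-case squared error of the score over test distributions of bounded expected norm (their Proposition 5.1), and it does better in a simulation where the test eigenvalues change. Zhang, Fan, Luo and Hu (2026) derived weights for a model with a shared signal. All of these rules are linear in the test point. Nguyen and Couillet (2023) found the optimal multi-task error over all classifiers, for isotropic noise and no shift.

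In this paper we find the optimal error over all classifiers under shift. The main step is a lower bound that holds for every shift law, with no independence or moment condition on its coordinates. It shows that the best one can do is to estimate the shift from the test point, subtract it, and correlate the remainder with an estimate of the target mean difference. The choice between an accurate rule and a robust rule can then be avoided, and we determine how many shifts can be accommodated before a cost appears.

Several ingredients have a history elsewhere. Correlating a weak signal with the score of the noise, and minimizing Fisher information over a class, are classical for independent coordinates (Huber, 1964; Martin and Schwartz, 1971). Brown (1971) linked Fisher information to estimation risk. A random signal that the interference cannot depend on is the principle of spread-spectrum communication (Simon et al., 1994), where subtracting estimated interference is a standard device (Vijayan and Poor, 1990). Denoising before classifying (Salman et al., 2020) and adapting to one test point (Sun et al., 2020) are used in machine learning. The entropy calculation in Lemma 1 follows the analysis of one reverse diffusion step (Benton et al., 2024; Reeves and Pfister, 2025). To our knowledge, the lower bound for arbitrary shift laws and the exact minimax errors that follow from it are new.

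Section 2 sets up the problem and Section 3 states the assumptions. Section 4 gives the optimal errors. Section 5 gives the new weights and separates them from all linear rules. Section 6 treats covariance matrices drawn from an invariant prior. All proofs are in Appendix A.

## 2 Transfer Learning under Covariate Shift

Populations $1,\dots,K-1$ are the sources and population $K$ is the target. From population $k$ we observe $n_k/2$ points from each of $N(\delta_k,\Sigma_k)$ and $N(-\delta_k,\Sigma_k)$ in $\mathbb R^p$. Put $\gamma_k=p/n_k$. Let $\hat\delta_k$ be half the difference of the class means, and let $\hat\Sigma_k$ be the within-class sample covariance. Then $\hat\delta_k-\delta_k\sim N(0,\Sigma_k/n_k)$, independently of $\hat\Sigma_k$. The TL-RDA classifier with weights $\mathbf w\in\mathbb R^K$ is

$$
\hat y_{\mathbf w}(x_0)=\operatorname{sign}\Big(\sum_{k=1}^K w_k\,\hat d_k^\top x_0\Big),\qquad \hat d_k=G_k\hat\delta_k,\qquad G_k=(\hat\Sigma_k+\lambda_kI)^{-1}.
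$$

Write $\delta=\delta_K$. The test point is

$$
x_0=y_0\delta+v+z,\qquad v\sim Q,\qquad z\sim N(0,I), \tag{1}
$$

where $y_0$ is uniform on $\{-1,1\}$. The *shift law* $Q$ is any distribution on $\mathbb R^p$. The term $z$ is a noise floor, whose variance is one by a choice of units. A Gaussian test covariance $\Sigma_0\succeq I$ corresponds to $Q=N(0,\Sigma_0-I)$, and $\Sigma_0=\Sigma_K$ is the case of no shift.

A classifier $\hat y$ is any possibly randomized function of $x_0$ and the training data. Ties are broken by a fair coin. The error $Err(\hat y;Q)=\mathbb P(\hat y\ne y_0)$ is averaged over the test point, the training data and the random effects below.

**Remark 2.1.** We have centered the classes at zero. An unknown target center can be replaced by the midpoint of the target class means. This adds $N(0,\Sigma_K/n_K)$ noise to $z$, independently of all $\hat\delta_k$ and $\hat\Sigma_k$. By Pinsker's inequality, the error under (1) of any rule based on $x_0$ and these statistics changes by at most $\|\Sigma_K\|_F/n_K$. This is $O(p^{-1/2})$ in the proportional regime.

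## 3 The Random-effects Model and the Assumptions on the Shift

### 3.1 Random Effects and Shifts

We use the Gaussian case of the model of Zhang, Auddy and Li (2025).

**Assumption 3.1 (Gaussian Random Effects).** The rows of the $p\times K$ matrix $(\delta_1,\dots,\delta_K)$ are independent $N(0,\mathcal C/p)$ vectors. The matrix $\mathcal C=(\rho_{kl}\alpha_k\alpha_l)$ is known, and $0<\alpha:=\alpha_K\le\bar\alpha$.

**Assumption 3.2 (Independent Shift).** The variables $y_0,v,z$ are independent of each other, and jointly independent of the random effects and the training data.

These two assumptions hold throughout. The law $Q$ may depend on the population covariances, as it does in the simulation of Zhang, Auddy and Li. Some independence from $\delta$ is needed for the problem to be meaningful. Indeed, if $v=tg\delta$ with $g\sim N(0,1)$, every classifier has error at least $\Phi(-1/t)$.

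### 3.2 Covariance Bounds and the Transfer Direction

Section 4 uses one more assumption.

**Assumption 3.3 (Covariance Bounds).** The training covariances satisfy $\Sigma_k\preceq\bar\Sigma_k$ for known positive definite matrices $\bar\Sigma_k$.

Let $\mathbf c=(c_1,\dots,c_K)^\top$ be the last column of $\mathcal C$, and stack the $\hat\delta_k$ into $\hat{\boldsymbol\delta}\in\mathbb R^{Kp}$. Define

$$
\Gamma=\mathcal C\otimes I+\operatorname{diag}(\gamma_1\bar\Sigma_1,\dots,\gamma_K\bar\Sigma_K),
$$

$$
m=(\mathbf c\otimes I)^\top\Gamma^{-1}\hat{\boldsymbol\delta},\qquad M=(\mathbf c\otimes I)^\top\Gamma^{-1}(\mathbf c\otimes I).
$$

When $\Sigma_k=\bar\Sigma_k$ for all $k$, the vector $m$ is the posterior mean of $\delta$. In general $(m,\delta)$ is jointly Gaussian, with

$$
\operatorname{Cov}(m,\delta)=M/p,\qquad \operatorname{Cov}(m)\preceq M/p,\qquad 0\preceq M\preceq\alpha^2I. \tag{2}
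$$

If only eigenvalue bounds $\bar\Sigma_k=b_kI$ are known, then $M=\theta^2I$ with $\theta^2=\mathbf c^\top\{\mathcal C+\operatorname{diag}(\gamma_kb_k)\}^{-1}\mathbf c$.

We write $\|u\|_M^2=u^\top Mu$. The minimax error over a class $\mathcal Q$ of shift laws is

$$
Err^*(\mathcal Q)=\inf_{\hat y}\ \sup_{Q\in\mathcal Q}\ \sup_{\Sigma_k\preceq\bar\Sigma_k}Err(\hat y;Q).
$$

All lower bounds in Section 4 are proved at $\Sigma_k=\bar\Sigma_k$, so the results also cover known covariances. They place no restriction on $K$ or the $n_k$. Unless stated otherwise, $C$ denotes a constant that depends only on $\bar\alpha$.

## 4 Analysis of the Optimal Classification Errors

### 4.1 A Given Shift Law

Let $q$ be the density of $\xi=v+z$. Define

$$
\psi_Q(x)=-\nabla\log q(x)=\mathbb E[z\mid \xi=x],\qquad
\mathcal E(Q)=\mathbb E\,\Phi\Big(-\frac{\|\psi_Q(\xi)\|_M}{\sqrt p}\Big).
$$

**Theorem 4.1 (Optimal Error under an Arbitrary Shift).** Suppose that Assumption 3.3 holds. For every $p$ and every distribution $Q$ on $\mathbb R^p$:

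1. If $\Sigma_k=\bar\Sigma_k$ for all $k$, every classifier has error at least $\mathcal E(Q)-Cp^{-1/4}$.
2. The classifier $\operatorname{sign}\{m^\top\psi_Q(x_0)\}$ has error at most $\mathcal E(Q)+Cp^{-1/4}$.

The proof exchanges the roles of the test point and the training data. Up to a small error in total variation, we may draw $x_0$ first, independently of its label. The label then moves each $\hat\delta_k$ by $y_0c_k\psi_Q(x_0)/p$. What remains is a Gaussian location problem, however complicated $Q$ is.

**Corollary 4.2 (Arbitrary Classes).** If $\Sigma_k=\bar\Sigma_k$ for all $k$, then for every nonempty class $\mathcal Q$,

$$
\Big|\inf_{\hat y}\sup_{Q\in\mathcal Q}Err(\hat y;Q)-\sup_{Q\in\operatorname{conv}\mathcal Q}\mathcal E(Q)\Big|\le Cp^{-1/4},
$$

where $\operatorname{conv}\mathcal Q$ is the set of finite mixtures of members of $\mathcal Q$.

### 4.2 Minimax Error and Adaptation

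For many classes the minimax error has a simpler form. Define the minimax risk of estimating the shift, and the resulting margin, by

$$
r(\mathcal Q)=\inf_{\hat v}\sup_{Q\in\mathcal Q}\frac1p\,\mathbb E\|\hat v(v+z)-v\|_M^2,\qquad
\Theta(\mathcal Q)=\sqrt{\operatorname{tr}M/p-r(\mathcal Q)}.
$$

The estimator $\hat v(x)=x$ shows that $r(\mathcal Q)\le\operatorname{tr}M/p$.

Fix $B\ge1$. A *shift model* is a class $\mathcal G$ of laws $N(a,V)$ with $0\preceq V\preceq B^2I$ that is star-shaped. This means that, for some $a_0$, the class is closed under the maps $v\mapsto a_0+t(v-a_0)$ for $0\le t\le1$. The means are unrestricted and $V=0$ is allowed. For example, any convex set of offsets is a shift model, and so is the set of offsets with a given sparsity.

**Theorem 4.3 (Simultaneous Minimax Error).** Suppose that Assumption 3.3 holds.

1. Every class $\mathcal Q$ satisfies $Err^*(\mathcal Q)\ge\Phi(-\Theta(\mathcal Q))-Cp^{-1/4}$.
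2. For every $\varepsilon>0$ there are $c>0$ and $p_0$, depending only on $(\varepsilon,\bar\alpha,B)$, with the following property. If $p\ge p_0$ and $\mathcal G_1,\dots,\mathcal G_N$ are shift models with $\log N\le cp$, then one classifier satisfies
$$
Err(\hat y;Q)\le\Phi(-\Theta(\mathcal G_j))+\varepsilon
$$
for all $j$, all $Q\in\mathcal G_j$ and all $\Sigma_k\preceq\bar\Sigma_k$.

In particular, $Err^*(\mathcal G)=\Phi(-\Theta(\mathcal G))+o(1)$ uniformly over shift models.

Known minimax risks for the Gaussian sequence model (Johnstone, 2019) therefore give exact classification errors. Take $M=\theta^2I$. For offsets with $\|v\|^2\le\rho p$, the limiting minimax error is $\Phi(-\theta/\sqrt{1+\rho})$. For offsets of any size on an unknown fraction $\rho<1$ of the features, it is $\Phi(-\theta\sqrt{J_\rho})$. Here $J_\rho>0$ is the least Fisher information of $\pi*N(0,1)$ over laws $\pi$ on the line with $\pi\{0\}\ge1-\rho$.

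**Corollary 4.4 (Covariance Shifts).** Consider a list of $e^{o(p)}$ test covariances with $I\preceq\Sigma_0\preceq B^2I$. Uniformly over the list, one classifier has error at most

$$
\Phi\Big(-\sqrt{\operatorname{tr}(M\Sigma_0^{-1})/p}\Big)+o(1).
$$

When $\Sigma_k=\bar\Sigma_k$, this cannot be improved by a classifier that is told $\Sigma_0$. If $M=\theta^2I$ with $\theta>0$ fixed and $B^2\ge2$, then for every $R>0$ the upper bound fails for some list of at most $e^{Rp}$ matrices.

By including the unshifted covariance among the models in Theorem 4.3, we obtain a classifier that is asymptotically optimal without shift and minimax over each of the other models.

### 4.3 Exponentially Many Shifts

For mean shifts, the cost of an exponentially long list can be found exactly. Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $M$, and define

$$
D(R)=\min\Big\{\frac1p\sum_{i=1}^p\mu_it_i:\ 0<t_i\le1,\ \ \frac1{2p}\sum_{i=1}^p\log\frac1{t_i}\le R\Big\}. \tag{3}
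$$

This is Shannon's distortion-rate function of $N(0,M)$. We identify a set of offsets with the corresponding class of point masses.

**Theorem 4.5 (Exact Cost of Adaptation).** Under Assumption 3.3, for every fixed $R>0$,

$$
\sup_{A\subset\mathbb R^p,\ |A|\le e^{Rp}}Err^*(A)=\Phi\big(-\sqrt{D(R)}\big)+o(1).
$$

For $M=\theta^2I$ the limit is $\Phi(-\theta e^{-R})$, whereas a known offset gives $\Phi(-\theta)$.

### 4.4 Shifts of Bounded Expected Norm

We next consider the constraint of Zhang, Auddy and Li, with misclassification as the loss. In this subsection only, there is no noise floor. Let $s_*\approx0.752$ maximize $s\Phi(-s)$, and put

$$
F(s)=\begin{cases}\Phi(-s),&s\le s_*,\\ s_*\Phi(-s_*)/s,&s>s_*.\end{cases}
$$

**Proposition 4.6 (Minimax Error under a Norm Constraint).** Suppose that Assumption 3.3 holds, that the eigenvalues of $M$ are bounded away from zero, and that $\operatorname{tr}M^{1/2}/p\to\vartheta$. Let $x_0=y_0\delta+\xi$, where $\xi$ is independent of everything else and has any law with $\mathbb E\|\xi\|\le c_0\sqrt p$. Then the minimax error tends to $F(\vartheta/c_0)$. It is attained by $\operatorname{sign}(x_0^\top M^{-1/2}m)$.

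For strong signals the limit is about $0.170\,c_0/\vartheta$. Thus no classifier has a worst-case error that decays exponentially in the signal strength over this class.

## 5 Weight Selection from the Test Point

We now return to TL-RDA and drop Assumption 3.3. The prediction weight has the form $\mathcal A^{-1}\mathbf u$, where $\mathcal A$ involves the covariance of the test point. We replace that covariance by the rank-one matrix $x_0x_0^\top$. Define

$$
\hat u_k=\frac{c_k\operatorname{tr}G_k}{p},\qquad \kappa_k=1-\frac{\operatorname{tr}(\hat\Sigma_kG_k)}{n_k-2},
$$

$$
\hat{\mathcal A}_{kl}(x)=\frac1p\Big\{\mathcal C_{kl}\,x^\top G_kG_lx+\mathbf 1_{\{k=l\}}\frac{\gamma_k}{\kappa_k^2}\,x^\top G_k\hat\Sigma_kG_kx\Big\}.
$$

The *adaptive classifier* $\hat y_{ad}$ is TL-RDA with the weights $\hat{\mathcal A}(x_0)^{-1}\hat{\mathbf u}$. It uses no knowledge of $Q$ or of the $\Sigma_k$.

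**Theorem 5.1 (Oracle Weights from One Test Point).** Fix $K$, $\mathcal C$ and $\lambda_k>0$. Suppose that the $\gamma_k$ and the eigenvalues of the $\Sigma_k$ lie in a fixed compact subset of $(0,\infty)$. There is a constant $C'$, depending only on these fixed quantities, such that for every $Q$,

$$
Err(\hat y_{ad};Q)\le\inf_{\tilde y}Err(\tilde y;Q)+C'p^{-1/2}.
$$

The infimum is over all functions of the scores $\hat d_1^\top x_0,\dots,\hat d_K^\top x_0$, the point $x_0$, the matrices $\hat\Sigma_k$ and the realized shift $v$.

The infimum includes $\hat y_{\mathbf w}$ for every deterministic $\mathbf w$. Under each shift, the adaptive classifier is therefore asymptotically at least as good as both the prediction weight and the estimation weight. The gain can be as large as possible, even when the populations share a covariance matrix and only the test eigenvalues change.

**Proposition 5.2 (Separation from All Linear Rules).** For every $\varepsilon>0$ there is a model as in Theorem 5.1, with a common covariance $\Sigma$, and there are $K$ test covariances with the same eigenvectors as $\Sigma$, such that for all large $p$:

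1. The classifier $\hat y_{ad}$ has error at most $\varepsilon$ under each of these covariances, and also without shift.
2. Every classifier $\operatorname{sign}(d^\top x_0+b)$, with $(d,b)$ any function of the training data, has error at least $1/2-\varepsilon$ under one of them.

## 6 Random Population Covariance Matrices

Section 4 treats unknown covariances through their worst case. The same formulas hold when the covariances are learned under a prior. In that case the margin factors into a training term and a test term.

**Assumption 6.1 (Invariant Prior).** The matrices $(\Sigma_1,\dots,\Sigma_K)$ are random, independent of the random effects and of $(y_0,v,z)$. Their joint law is known and is invariant under simultaneous orthogonal conjugation.

For example, one may apply a common uniformly random rotation to any fixed matrices. Errors are now also averaged over this prior. Let $\tilde m$ be the posterior mean of $\delta$ given all the training data. Let $r_I$ denote the risk $r$ computed with $M=I$.

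**Theorem 6.1 (Factorization of the Optimal Error).** Suppose that Assumption 6.1 holds.

1. For every $Q$, the smallest possible error and the error of $\operatorname{sign}\{\tilde m^\top\psi_Q(x_0)\}$ are both within $Cp^{-1/4}$ of
$$
\mathbb E\,\Phi\big(-\|\tilde m\|\,\|\psi_Q(\xi)\|/\sqrt p\big).
$$
2. Both parts of Theorem 4.3 hold for the averaged error, with $\Phi(-\Theta(\cdot))$ replaced by $\mathbb E\,\Phi\big(-\|\tilde m\|\sqrt{1-r_I(\cdot)}\big)$.

In this setting an estimation criterion does lead to a rule that is optimal under shift. The vector to be estimated is $\delta$, whereas the estimation weight targets $\Sigma_K^{-1}\delta$.

## 7 Discussion

We have found the optimal error of transfer discriminant analysis under additive shifts, and the range over which adaptation to an unknown shift is free. Linear classifiers can be far from this limit. Choosing the TL-RDA weights from the test point removes the need to decide between the two existing weights.

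The upper bounds use Gaussian random effects, and we have not proved them under moment conditions alone. With unknown covariances, optimality over all classifiers is established in the minimax sense of Section 4 and the Bayes sense of Section 6. For each fixed unknown covariance, Theorem 5.1 gives optimality only among rules based on the $K$ scores. The exact cost of exponentially long lists of test covariances, as opposed to mean shifts, also remains open.

## References

Ahlswede, R., Gács, P. and Körner, J. (1976). Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34.

Benton, J., De Bortoli, V., Doucet, A. and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.

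Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities. *IEEE Trans. Inform. Theory* 37.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. *Ann. Statist.* 46.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models*. Book draft.

Lolas, P. (2020). Regularization in high-dimensional regression and classification via random matrix theory. arXiv:2003.13723.

Martin, R. D. and Schwartz, S. C. (1971). Robust detection of a known signal in nearly Gaussian noise. *IEEE Trans. Inform. Theory* 17.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* 1738.

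Nguyen, M.-T. and Couillet, R. (2023). Asymptotic Bayes risk of semi-supervised multitask learning on Gaussian mixture. arXiv:2303.02048.

Reeves, G. and Pfister, H. D. (2025). Information-theoretic proofs for diffusion sampling. Preprint.

Rubio, F., Mestre, X. and Palomar, D. P. (2012). Performance analysis and optimal selection of large minimum variance portfolios under estimation risk. *IEEE J. Sel. Topics Signal Process.* 6.

Salman, H., Sun, M., Yang, G., Kapoor, A. and Kolter, J. Z. (2020). Denoised smoothing: a provable defense for pretrained classifiers. *NeurIPS*.

Simon, M. K., Omura, J. K., Scholtz, R. A. and Levitt, B. K. (1994). *Spread Spectrum Communications Handbook*. McGraw-Hill.

Sun, Y., Wang, X., Liu, Z., Miller, J., Efros, A. A. and Hardt, M. (2020). Test-time training with self-supervision for generalization under distribution shifts. *ICML*.

Vijayan, R. and Poor, H. V. (1990). Nonlinear techniques for interference suppression in spread-spectrum systems. *IEEE Trans. Commun.* 38.

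Zhang, H., Auddy, A. and Li, H. (2025). Transfer learning via regularized random-effects linear discriminant analysis. arXiv:2501.02411.

Zhang, Y., Fan, Y., Luo, W. and Hu, J. (2026). Transfer learning for linear discriminant analysis with a shared classification signal. arXiv:2607.06936.

## Appendix A

Throughout, $h=\alpha^2/p$ and $\zeta=z+y_0\delta$. Thus $x_0=v+\zeta$, and $\zeta\sim N(0,(1+h)I)$ is independent of $(y_0,v)$. By enlarging constants, we may assume that $p$ is large and $h\le1/2$.

The function $t\mapsto\Phi(-\sqrt t)$ is convex, and $\psi_Q(\xi)=\mathbb E[z\mid\xi]$. Hence

$$
\mathcal E(Q)\ge\Phi\Big(-\sqrt{\mathbb E\|\psi_Q(\xi)\|_M^2/p}\Big),\qquad
\mathbb E\|\psi_Q(\xi)\|_M^2=\operatorname{tr}M-\mathbb E\|z-\psi_Q(\xi)\|_M^2. \tag{4}
$$

The last expectation is the Bayes risk of estimating $v$. For a Gaussian test covariance $\Sigma_0$, we have $\mathbb E\|\psi_Q(\xi)\|_M^2=\operatorname{tr}(M\Sigma_0^{-1})$.

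### A.1 Proofs of Propositions

**Proof of Proposition 4.6.** For $a>0$, the function $t\mapsto\Phi(-a/t)$ is concave on $t\ge a/\sqrt2$. Its ratio to $t$ is largest at $t=a/s_*>a/\sqrt2$. Therefore $t\mapsto F(a/t)$ is an increasing concave majorant of it.

Let $d=M^{-1/2}m$. By (2), $\operatorname{Cov}(d)\preceq I/p$, and $d^\top\delta$ has mean $\vartheta_p:=\operatorname{tr}M^{1/2}/p$ and variance $O(1/p)$. For $0<a<\vartheta$, the error is at most

$$
\mathbb P(d^\top\delta\le a)+\mathbb P(y_0d^\top\xi\le-a)\le o(1)+\mathbb E\,\Phi(-a\sqrt p/\|\xi\|)\le o(1)+F(a/c_0).
$$

The last step is Jensen's inequality. Now let $a\uparrow\vartheta$.

For the lower bound put $t=\max(c_0,\vartheta/s_*)$ and $\Sigma_0=t^2M^{1/2}/\vartheta_p$. Let $\xi\sim N(0,\Sigma_0)$ with probability $c_0/t$, and let $\xi=0$ otherwise. Then $\mathbb E\|\xi\|\le c_0\sqrt p$, and $\operatorname{tr}(M\Sigma_0^{-1})/p=\vartheta_p^2/t^2$. Rescale all data by a bounded factor so that $\Sigma_0\succeq I$. Theorem 4.1 and (4) show that every classifier has error at least $(c_0/t)\Phi(-\vartheta/t)-o(1)=F(\vartheta/c_0)-o(1)$. ∎

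**Proof of Proposition 5.2.** Let $P_1,\dots,P_K$ be orthogonal projections that sum to $I$ and have ranks $p/K+O(1)$. For $L\ge1$, take

$$
\Sigma=\sum_{j=1}^KjP_j,\qquad \lambda_k=k,\qquad \mathcal C=\alpha^2\mathbf 1\mathbf 1^\top,\qquad \gamma_k\to\gamma,\qquad \Sigma_{0,j}=P_j+L(I-P_j).
$$

Then $\delta_k=\delta$ for every $k$.

Condition on $\delta$ and the training data, and suppose $d\ne0$, since $d=0$ gives error $1/2$. Under $\Sigma_{0,j}$, any rule based on $d^\top x_0$ has error at least $\Phi(-|d^\top\delta|/\sqrt{d^\top\Sigma_{0,j}d})$. For all but at most one $j$ we have $\|P_jd\|^2\le\|d\|^2/2$, and so $d^\top\Sigma_{0,j}d\ge L\|d\|^2/2$. For these $j$ the error is at least $1/2-\|\delta\|/\sqrt{\pi L}$. The unconditional error, averaged over $j$, is therefore at least

$$
\frac12-\frac1{2K}-\frac{\alpha}{\sqrt{\pi L}}.
$$

The Cauchy matrix $(1/(j+k))_{j,k}$ is invertible. Hence there are weights $\mathbf w^{(j)}$, depending only on $K$, with $\sum_kw_k^{(j)}(\Sigma+\lambda_kI)^{-1}=P_j$. For $\gamma\le1$, with probability tending to one, $\|\hat\Sigma_k-\Sigma\|+\|\hat\delta_k-\delta\|=O(\sqrt\gamma)$. Consequently $\|\sum_kw_k^{(j)}\hat d_k-P_j\delta\|=O(\sqrt\gamma)$, with constants depending only on $K$ and $\alpha$.

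Also $\|P_j\delta\|^2\to\alpha^2/K$. Letting $p\to\infty$ and then $\gamma\to0$, the error of $\mathbf w^{(j)}$ under $\Sigma_{0,j}$ tends to $\Phi(-\alpha/\sqrt K)$. So does the error of $\mathbf w^{(1)}$ under $\Sigma$. By Theorem 5.1, these limits bound the error of $\hat y_{ad}$. Choose $K$ large, then $\alpha$ large, then $L$ large, and finally $\gamma>0$ small. ∎

### A.2 Technical Lemmas and Their Proofs

Let $H$ denote differential entropy, and let $\mathbf J=\mathbb E[\psi_Q(\xi)\psi_Q(\xi)^\top]\preceq I$. We use three classical facts. The first two are in Dembo, Cover and Thomas (1991), and we need them only for compactly supported $Q$. The third is the minimax theorem for convex loss (Johnstone, 2019, Chapter 4 and Appendix A).

- **(F1)** If $\delta\sim N(0,hI)$ is independent of $\xi$, then $H(\xi+\delta)-H(\xi)\le\frac h2\operatorname{tr}\mathbf J$. This combines de Bruijn's identity with the decrease of Fisher information under convolution.
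- **(F2)** Stam's inequality, in matrix form, states that $H(\xi)\ge\frac p2\log(2\pi e)-\frac12\log\det\mathbf J$.
- **(F3)** For any class $\mathcal Q$, we have $p\,r(\mathcal Q)=\sup_{Q\in\operatorname{conv}\mathcal Q}\mathbb E\|z-\psi_Q(\xi)\|_M^2$.

By direct integration, the chi-square divergence of $N(0,(1+h)I)$ from $N(0,I)$ is

$$
\chi^2=(1-h^2)^{-p/2}-1\le C/p. \tag{5}
$$

**Lemma 1.** Let $\delta\sim N(0,hI)$ be independent of $\xi=v+z$. For every $Q$, the laws of $(\xi+\delta,\ \delta)$ and $(\xi,\ \delta+h\psi_Q(\xi))$ are within $Cp^{-1/4}$ in total variation.

*Proof.* First let $Q$ have compact support. Write $\psi=\psi_Q$, $J=\operatorname{tr}\mathbf J\le p$, and $x=\xi+\delta=v+\zeta$ with $\zeta=z+\delta$. Let $\mathcal K$ be the expected Kullback–Leibler divergence of the law of $\delta$ given $x$ from $N(h\psi(x),hI)$. Inserting the density of $N(0,hI)$ in the likelihood ratio gives

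$$
\mathcal K=I(\delta;x)-\mathbb E\Big[\delta^\top\psi(x)-\frac h2\|\psi(x)\|^2\Big].
$$

By (F1), the mutual information $I(\delta;x)=H(x)-H(\xi)$ is at most $hJ/2$. Since $\mathbb E[\delta\mid v,\zeta]=h\zeta/(1+h)$, we obtain

$$
\mathcal K\le\frac h2\{J-\mathbb Ef(v,\zeta)\},\qquad f(v,u)=\frac{2\,u^\top\psi(v+u)}{1+h}-\|\psi(v+u)\|^2.
$$

We now replace $\zeta$ by $z$. Because $\psi(\xi)=\mathbb E[z\mid\xi]$,

$$
\mathbb Ef(v,z)=\frac{1-h}{1+h}J\ge J-2hp,\qquad \mathbb E\|\psi(\xi)\|^4\le\mathbb E\|z\|^4\le(p+1)^2.
$$

The second bound gives $\{\mathbb Ef(v,z)^2\}^{1/2}\le3(p+1)$. By (5) and the Cauchy–Schwarz inequality, $|\mathbb Ef(v,\zeta)-\mathbb Ef(v,z)|\le3(p+1)\chi$. Hence

$$
\mathcal K\le h^2p+\tfrac32h(p+1)\chi\le Cp^{-1/2}.
$$

Pinsker's inequality now compares the conditional laws of the second coordinates. By (5), the laws of $x$ and $\xi$ are within $\chi$ in total variation. This proves the claim for compact support.

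For general $Q$, condition it on growing balls. The conditioned laws converge to $Q$ in total variation, and their functions $\psi$ converge pointwise. Thus both joint laws converge in total variation, and the bound passes to the limit. ∎

**Lemma 2.** For every $Q$, the matrix $V=\operatorname{Cov}(z\mid\xi)$ satisfies $\mathbb E\operatorname{tr}V^2\le2\sqrt{2p}\,(p+1)$.

*Proof.* By the same truncation and Fatou's lemma, we may assume compact support. Differentiating the posterior mean gives $V=I-\nabla\psi_Q(\xi)$. Put $f=\|z-\psi_Q(v+z)\|^2$. Gaussian integration by parts in $z$ gives

$$
\mathbb E[(\|z\|^2-p)f]=\mathbb E[z^\top\nabla_zf]=2\,\mathbb E[z^\top V\{z-\psi_Q(\xi)\}]=2\,\mathbb E\operatorname{tr}V^2.
$$

Since $(\mathbb Ef^2)^{1/2}\le4(p+1)$, the left side is at most $4\sqrt{2p}\,(p+1)$. ∎

Let $r_s(\mathcal Q)$ be the minimax risk when the noise $z$ is replaced by $\sqrt s\,z$. The next lemma turns risk bounds into high-probability bounds, for many classes at once. It combines Gaussian sample splitting (Nemirovski, 2000) with the blowing-up idea of Ahlswede, Gács and Körner (1976).

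**Lemma 3.** Let $\mathcal G_1,\dots,\mathcal G_N$ be classes of Gaussian laws with covariances at most $B^2I$. Suppose that $r_s(\mathcal G_j)\le s\bar r_j$ for all $s\ge1$, where $0\le\bar r_j\le\bar\alpha^2$. For every $\eta>0$ there are $c>0$ and $p_0$, depending only on $(\eta,\bar\alpha,B)$, such that the following holds. If $p\ge p_0$ and $\log N\le cp$, one randomized estimator satisfies

$$
\mathbb P\big\{\|\hat v(\xi)-v\|_M^2/p>\bar r_j+\eta\big\}\le\eta\qquad\text{for all } j \text{ and all } Q\in\mathcal G_j.
$$

*Proof.* Fix $\epsilon\in(0,1)$, and let $e_0,\dots,e_L$ be independent standard Gaussian vectors. Put

$$
\xi_1=\xi+\sqrt\epsilon\,e_0=v+z_1,\qquad \xi_2=\xi-e_0/\sqrt\epsilon=v+z_2.
$$

The noises $z_1$ and $z_2$ are independent, with variances $1+\epsilon$ and $1+1/\epsilon$. Let $f_j$ be an estimator whose risk over $\mathcal G_j$, at noise variance $1+2\epsilon$, is at most $\rho_j=(1+2\epsilon)\bar r_j+\epsilon$. Form the $NL$ candidates $f_j(\xi_1+\sqrt\epsilon\,e_l)$, for $j\le N$ and $1\le l\le L$. Let $\hat v$ be the candidate closest to $\xi_2$ in $\|\cdot\|_M$.

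*Step 1: some candidate is accurate.* Fix $j$ and $Q=N(a,V)\in\mathcal G_j$. Write $v=a+V^{1/2}g$ and $z_1=\sqrt{1+\epsilon}\,g'$, where $\omega=(g,g')$ is standard Gaussian. By Markov's inequality, the event

$$
\|f_j(\xi_1+\sqrt\epsilon\,e_1)-v\|_M^2\le(1+\epsilon)\rho_jp
$$

has probability at least $\epsilon/2$. Let $W$ be the set of $\omega$ for which its conditional probability is at least $\epsilon/4$. Then $\mathbb P(W)\ge\epsilon/4$.

By Gaussian isoperimetry, the $t$-neighborhood of $W$ has probability at least $\Phi(\Phi^{-1}(\epsilon/4)+t)$. So there is $t=t(\epsilon)$ such that, with probability at least $1-\epsilon$, the point $\omega$ is within $t$ of some $\omega'\in W$. The values $v',\xi_1'$ corresponding to $\omega'$ satisfy $\|v-v'\|\le Bt$ and $\|\xi_1-\xi_1'\|\le(B+2)t$.

The set $\{u:\|f_j(u)-v'\|_M^2\le(1+\epsilon)\rho_jp\}$ has probability at least $\epsilon/4$ under $N(\xi_1',\epsilon I)$. By Cauchy–Schwarz, its probability under $N(\xi_1,\epsilon I)$ is at least

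$$
\pi_0=(\epsilon/4)^2\exp\{-(B+2)^2t^2/\epsilon\}.
$$

Choose $L=L(\epsilon,B)$ with $(1-\pi_0)^L\le\epsilon$. With probability at least $1-2\epsilon$, the candidate $v^*$ closest to $v$ then satisfies

$$
\|v^*-v\|_M\le\sqrt{(1+\epsilon)\rho_jp}+\bar\alpha Bt.
$$

*Step 2: selection loses little.* The vector $z_2$ is independent of $v$ and the candidates. By a union bound, with probability at least $1-\epsilon$, every candidate $u$ satisfies

$$
z_2^\top M(u-v^*)\le\tau\|u-v^*\|_M,\qquad \tau=\bar\alpha\sqrt{2(1+1/\epsilon)\log(NL/\epsilon)}.
$$

On this event the definition of $\hat v$ gives

$$
\|\hat v-v\|_M^2-\|v^*-v\|_M^2\le2z_2^\top M(\hat v-v^*)\le2\tau\big(\|\hat v-v\|_M+\|v^*-v\|_M\big).
$$

Hence $\|\hat v-v\|_M\le\|v^*-v\|_M+2\tau$. Choose $\epsilon$ small, and then $c$ small and $p_0$ large. ∎

**Lemma 4.** Suppose that Assumption 3.3 holds. Let $0\le\bar r\le\operatorname{tr}M/p$ and $\Theta^2=\operatorname{tr}M/p-\bar r$. Suppose that $\beta>0$ and that, under $Q$, a randomized estimator satisfies $\mathbb P\{\|\hat v(\xi)-v\|_M^2/p>\bar r+\beta^2/2\}\le\eta$. With $g\sim N(0,1)$ independent of everything else, the classifier

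$$
\operatorname{sign}\big[m^\top\{x_0-\hat v(x_0)\}+\beta g\big]
$$

has error at most $\Phi(-\Theta)+\beta+\eta+C_\beta p^{-1/2}$. Here $C_\beta$ depends only on $\beta$ and $\bar\alpha$.

*Proof.* Write $\hat v=\hat v(x_0)$, and put

$$
a=\|x_0-\hat v\|_M^2/p,\qquad \Delta=\big(\|\zeta\|_M^2-\|\hat v-v\|_M^2\big)/p.
$$

Condition on $y_0$, $v$, $\zeta$ and the randomization of $\hat v$. By (2), the vector $y_0m$ is Gaussian with mean $M\zeta/\{p(1+h)\}$ and covariance at most $M/p$. Since $x_0-\hat v=\zeta-(\hat v-v)$, the score multiplied by $y_0$ is Gaussian with mean $(a+\Delta)/\{2(1+h)\}$. Its variance $\sigma^2$ lies in $[\beta^2,a+\beta^2]$.

Suppose that $\Delta\ge\Theta^2-\beta^2$. If $\Theta^2\ge2\beta^2$, then

$$
\frac{a+\Delta}{2\sigma}\ge\frac{(a+\beta^2)+(\Theta^2-2\beta^2)}{2\sqrt{a+\beta^2}}\ge\sqrt{\Theta^2-2\beta^2}\ge\Theta-2\beta.
$$

If $\Theta^2<2\beta^2$, the same ratio is at least $-\beta/2\ge\Theta-2\beta$. In both cases the conditional error is at most $\Phi(-\Theta)+\beta+h\alpha$.

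It remains to bound $\mathbb P(\Delta<\Theta^2-\beta^2)$. By (5), replacing $\zeta$ by $z$ changes this probability by at most $Cp^{-1/2}$. The hypothesis and Chebyshev's inequality for $\|z\|_M^2$ then bound it by $\eta+8\alpha^4/(p\beta^4)$. ∎

The last lemma is a quantitative form of a known correction for out-of-sample variance (see Rubio, Mestre and Palomar, 2012).

**Lemma 5.** Let $S=n^{-1}\sum_{i=1}^nX_iX_i^\top$ with independent $X_i\sim N(0,\Sigma)$. Suppose that $\|\Sigma\|$ and $p/n$ are bounded and $\lambda>0$ is fixed. Put $G=(S+\lambda I)^{-1}$ and $\kappa=1-\operatorname{tr}(SG)/n$. Then $\kappa\ge\lambda/(\|S\|+\lambda)$ and, uniformly over unit vectors $e$,

$$
\mathbb E\big|e^\top GSGe-\kappa^2\,e^\top G\Sigma Ge\big|=O(n^{-1/2}).
$$

*Proof.* The first claim holds because $S$ has rank at most $n$.

Write $X=(X_1,\dots,X_n)=\Sigma^{1/2}Z$. We have $\|G\|\le1/\lambda$ and $\|GX\|\le\sqrt{n/(4\lambda)}$. Differentiating shows that $Z\mapsto G$ is $O(n^{-1/2})$-Lipschitz from the Frobenius norm to the operator norm. By the Gaussian Poincaré inequality, $e^\top GSGe=e^\top(G-\lambda G^2)e$ and $e^\top G\Sigma Ge$ have variances $O(1/n)$.

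Let $G_{(i)}$ be $G$ with the $i$th term of $S$ removed, and put $b_i=(1+X_i^\top G_{(i)}X_i/n)^{-1}$. The Sherman–Morrison formula gives $GX_i=b_iG_{(i)}X_i$ and $\kappa=n^{-1}\sum_ib_i$. Given $G_{(i)}$, the variable $X_i^\top G_{(i)}X_i/n$ has variance $O(1/n)$. Its conditional mean $\operatorname{tr}(\Sigma G_{(i)})/n$ also has variance $O(1/n)$, by the Lipschitz bound. Thus $b_i$ and $\kappa$ are within $O(n^{-1/2})$ of $\bar b=\mathbb Eb_1$ in $L^2$. Therefore

$$
\mathbb E\,e^\top GSGe=\mathbb E\big[b_1^2(e^\top G_{(1)}X_1)^2\big]=\bar b^2\,\mathbb E\,e^\top G_{(1)}\Sigma G_{(1)}e+O(n^{-1/2}).
$$

Finally, $\|(G_{(1)}-G)e\|=\|GX_1\|\,|X_1^\top G_{(1)}e|/n$ is $O(n^{-1/2})$ in $L^2$. Combining these estimates proves the lemma. ∎

### A.3 Proofs of Theorems

**Proof of Theorem 4.1.** Apply Lemma 1 to $y_0\delta$. At a cost of $Cp^{-1/4}$ in total variation, we may generate the variables as follows. Draw $x_0\sim q$ independently of $y_0$. Draw $\delta\sim N(y_0h\psi,hI)$, where $\psi=\psi_Q(x_0)$. Then draw the training data from their original conditional law given $\delta$.

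In this model $\mathbb E[\hat\delta_k\mid\delta]=c_k\delta/\alpha^2$. Hence, given $(x_0,y_0)$,

$$
\hat{\boldsymbol\delta}\sim N\big(y_0(\mathbf c\otimes I)\psi/p,\ \Gamma'/p\big),\qquad \Gamma'=\mathcal C\otimes I+\operatorname{diag}(\gamma_k\Sigma_k)\preceq\Gamma.
$$

The rest of the training data, namely the midpoints of the class means and the within-class residuals, is independent of $(x_0,y_0,\hat{\boldsymbol\delta})$.

Put $T=\|\psi\|_M^2/p$. Given $(x_0,y_0)$, the variable $y_0m^\top\psi$ is Gaussian with mean $T$ and variance at most $T$. The conditional error of $\operatorname{sign}(m^\top\psi)$ is therefore at most $\Phi(-\sqrt T)$, which proves part 2.

If $\Gamma'=\Gamma$, the variance equals $T$, and the log-likelihood ratio of the two labels is $2m^\top\psi$. The same rule is then the Bayes rule, and its error is $\mathcal E(Q)$. This proves part 1. ∎

**Proof of Theorem 4.3.** The error is affine in $Q$. Thus the worst-case error over $\mathcal Q$ is at least the error under any finite mixture. Part 1 follows from Theorem 4.1, (4) and (F3).

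For part 2, translate $\mathcal G_j$ so that it is star-shaped about zero, which does not change its minimax risks. For $s\ge1$, rescaling gives

$$
r_s(\mathcal G_j)=s\,r(\mathcal G_j/\sqrt s)\le s\,r(\mathcal G_j).
$$

Assume $\varepsilon<1$ and put $\beta=\varepsilon/3$. Apply Lemma 3 with $\bar r_j=r(\mathcal G_j)$ and $\eta=\beta^2/2$, and then apply Lemma 4. The resulting classifier does not depend on $j$. ∎

**Proof of Theorem 4.5.** Choose coordinates in which $M$ is diagonal.

*Upper bound.* Let $|A|\le e^{Rp}$ and let $Q$ be any law on $A$. Then $H(\xi)\le H(z)+Rp$, so (F2) gives $\det\mathbf J\ge e^{-2Rp}$. By Hadamard's inequality and $\mathbf J\preceq I$, the numbers $t_i=\mathbf J_{ii}$ are feasible in (3). Hence $\operatorname{tr}(M\mathbf J)\ge pD(R)$. By (4) and (F3),

$$
r(A)\le\bar r:=\operatorname{tr}M/p-D(R).
$$

The same bound applies to $A/\sqrt s$, so $r_s(A)\le s\bar r$. Lemmas 3 and 4 with $N=1$ give the upper bound, uniformly in $A$.

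*Lower bound.* We use the random covering argument of Han and Verdú (1993). Put $\epsilon=p^{-1/4}$, and let $(t_i)$ attain $D(R-2\epsilon)$. Take $Q=N(0,\operatorname{diag}(1/t_i-1))$. With $\varphi$ the density of $z$, put $\Lambda(v,x)=\varphi(x-v)/q(x)$. Then

$$
\log\Lambda(v,\xi)=\frac12\sum_i\big\{\log(1/t_i)+t_i\xi_i^2-z_i^2\big\}
$$

has mean at most $(R-2\epsilon)p$ and variance at most $2p$.

Draw $N=\lfloor e^{Rp}\rfloor$ independent points $v_l$ from $Q$. Split $\Lambda$ according to whether it exceeds $\ell=e^{(R-\epsilon)p}$. Under $Q\otimes q$, the part not exceeding $\ell$ has second moment at most $\ell$. Therefore

$$
\mathbb E\int\Big|\frac1N\sum_l\varphi(x-v_l)-q(x)\Big|\,dx\le2\,\mathbb P\{\Lambda(v,\xi)>\ell\}+\sqrt{\ell/N}\longrightarrow0.
$$

Fix a realization $A=\{v_l\}$ for which the integral is at most its expectation. The average error of any classifier over the $v_l$ is then within $o(1)$ of its error under $Q$. By Theorem 4.1 and (4),

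$$
Err^*(A)\ge\Phi\big(-\sqrt{D(R-2\epsilon)}\big)-o(1).
$$

In the variables $\log(1/t_i)$, problem (3) is convex, so $D$ is convex. Since $D(0)\le\alpha^2$, we get $D(R-2\epsilon)\le D(R)+2\epsilon\alpha^2/R$. This completes the proof. ∎

**Proof of Theorem 5.1.** Constants in this proof depend on the fixed quantities in the statement. Let $\mathcal F$ be generated by $v$, $\zeta$ and the $\hat\Sigma_k$. It is independent of $y_0$ and determines $x_0$. Let $\mathbf s$ be the vector of scores. Gaussian conditioning shows that, given $\mathcal F$ and $y_0$, we have $\mathbf s\sim N(y_0\mathbf u,\mathcal A)$, where

$$
u_k=\frac{c_k\,x_0^\top G_k\zeta}{p(1+h)},\qquad
\mathcal A_{kl}=\frac1p\Big\{\mathcal C'_{kl}\,x_0^\top G_kG_lx_0+\mathbf 1_{\{k=l\}}\gamma_k\,x_0^\top G_k\Sigma_kG_kx_0\Big\},
$$

and $\mathcal C'=\mathcal C-\mathbf c\mathbf c^\top/(p+\alpha^2)\succeq0$. Every competing rule thus has conditional error at least $\Phi(-\|\mathcal A^{-1/2}\mathbf u\|)$.

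For a large constant $C_1$, let $E$ be the event that

$$
\max_k\|\hat\Sigma_k\|\le C_1,\qquad \|\zeta\|^2\le4p,\qquad \|x_0\|^2\ge p/4.
$$

Its complement has exponentially small probability, uniformly in $Q$. For the last condition this follows from Anderson's inequality. Put $\ell=\|x_0\|/\sqrt p$.

On $E$, the vector $\mathbf u/\ell$ is bounded, and the eigenvalues of $\mathcal A/\ell^2$ are bounded above and away from zero. For the lower bound, the first term of $\mathcal A$ is positive semidefinite by the Schur product theorem, and the diagonal term is at least a constant times $\ell^2$.

Given $v$ and the $\hat\Sigma_k$, the variable $u_k$ has mean $\hat u_k$ and variance $O((\|v\|^2+p)/p^2)$. On $E$ we have $\|v\|^2+p\le29p\ell^2$. Moreover $x_0$ is independent of the $\hat\Sigma_k$, so Lemma 5 applies with $e=x_0/\|x_0\|$ and $n=n_k-2$. Together these facts give

$$
\mathbb E[\mathbf 1_E\,\Delta]=O(p^{-1/2}),\qquad \Delta=\|\hat{\mathbf u}-\mathbf u\|/\ell+\|\hat{\mathcal A}(x_0)-\mathcal A\|/\ell^2.
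$$

Put $a=\mathcal A^{-1/2}\mathbf u$ and $b=\mathcal A^{1/2}\hat{\mathcal A}(x_0)^{-1}\hat{\mathbf u}$. The conditional error of $\hat y_{ad}$ is $\Phi(-a^\top b/\|b\|)$, with the ratio read as zero if $b=0$. In all cases

$$
a^\top b/\|b\|\ge\|a\|-2\|a-b\|.
$$

On $E$, if $\Delta$ is below a small constant, then $\|a-b\|=O(\Delta)$. Otherwise the excess error is at most $1=O(\Delta)$. Taking expectations proves the theorem. ∎

**Proof of Theorem 6.1.** Let $\mathcal D$ be the training data and put $e=\delta-\tilde m$. We first show that $e$ can be removed from the test point.

Let $U$ consist of the midpoints, the within-class residuals, and the vectors $\hat\delta_k-c_k\hat\delta_K/\alpha^2$ for $k<K$. Then $\mathcal D$ is equivalent to $(\hat\delta_K,U)$, and $(\hat\delta_K-\delta,U)$ is independent of $\delta$. Given $U$, the vector $\hat\delta_K/\sqrt h$ is therefore the standard Gaussian vector $\delta/\sqrt h$ plus an independent vector.

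Let $e'$ be a conditionally independent copy of $e$ given $\mathcal D$, and put $W=e^\top e'$. Then $\mathbb E[W\mid\mathcal D]=0$, and Lemma 2 gives

$$
\mathbb EW^2=\mathbb E\operatorname{tr}\{\operatorname{Cov}(\delta\mid\mathcal D)^2\}\le Ch^2p^{3/2}\le Cp^{-1/2}.
$$

By the Cauchy–Schwarz and Jensen inequalities,

$$
\mathbb E\exp\{p|W|/(16\alpha^2)\}\le\mathbb E\exp\{p\|\delta\|^2/(4\alpha^2)\}=2^{p/2}.
$$

Thus $\mathbb P(|W|>t)\le\exp\{-pt/(32\alpha^2)\}$ for $t\ge16\alpha^2$. Given $\mathcal D$, the chi-square divergence of the law of $z\pm e$ from $N(0,I)$ is $\mathbb E[\exp(W)\mid\mathcal D]-1$. Its expectation is at most $\mathbb E[W^2\exp|W|]\le Cp^{-1/2}$. We may therefore replace $x_0$ by $y_0\tilde m+v+z$, at a cost of $Cp^{-1/4}$ in total variation.

By invariance, $\tilde m$ is uniform on a sphere given $\theta=\|\tilde m\|$. Draw an independent $\rho>0$ with $p\rho^2\sim\chi_p^2$, and put $m'=\rho\tilde m$. Replacing $\tilde m$ by $m'$ in the test point costs at most $\mathbb E[\theta|\rho-1|]\le Cp^{-1/2}$.

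After this replacement, $(x_0,m',\theta)$ is sufficient for the label, and $m'\sim N(0,\theta^2I/p)$ given $\theta$. This is the model of Section 4 with $K=1$, $\gamma_1=0$, $\alpha=\theta$, $m=m'$ and $M=\theta^2I$. The proofs above allow $\gamma_1=0$, since they need only that $\Gamma$ is invertible. The case $\theta=0$ is trivial. Jensen's inequality also gives $\mathbb P(\theta>2\alpha)\le2^{p/2}\exp(-p)$.

Part 1 now follows from Theorem 4.1, applied conditionally on $\theta\le2\alpha$. For the lower bound in part 2, apply (4) and (F3), noting that the nearly least favorable mixture does not depend on $\theta$. For the upper bound, take the estimator of Lemma 3 with $M=I$, and apply Lemma 4 conditionally on $\theta\le2\alpha$. ∎

### A.4 Proofs of Corollaries

**Proof of Corollary 4.2.** All joint laws of the training data and $x_0$ are dominated by one product measure. Randomized classifiers form a convex weak-* compact subset of the corresponding $L^\infty$ space. The error is continuous and affine in the classifier, and affine in $Q$. By the minimax theorem, the minimax error equals $\sup_{Q\in\operatorname{conv}\mathcal Q}\inf_{\hat y}Err(\hat y;Q)$. Now apply Theorem 4.1. ∎

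**Proof of Corollary 4.4.** To each $\Sigma_0$ attach the shift model $\{N(0,t(\Sigma_0-I)):0\le t\le1\}$. The estimator $(I-\Sigma_0^{-1})\xi$ is Bayes at $t=1$, and its risk is nondecreasing in $t$. It is therefore minimax, and $\Theta^2=\operatorname{tr}(M\Sigma_0^{-1})/p$. Theorem 4.3, with $\varepsilon$ tending to zero slowly, gives the upper bound. Theorem 4.1 and (4) give the lower bound.

For the last claim, let $\epsilon=\min(1,R)$. Consider the diagonal matrices whose first $\lfloor\epsilon p\rfloor$ entries lie in $\{1,2\}$ and whose other entries equal one. For a uniformly chosen member of this list, $\operatorname{tr}(M\Sigma_0^{-1})/p$ tends in probability to $\theta^2(1-\epsilon+3\epsilon/4)$.

Let $J_0$ be the Fisher information of $\frac12N(0,1)+\frac12N(0,2)$. The score of this mixture is the conditional mean of the component score, so Jensen's inequality gives $J_0<3/4$. By Theorem 4.1 and (4), every classifier has average error over the list at least

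$$
\Phi\big(-\theta\sqrt{1-\epsilon+\epsilon J_0}\big)-o(1).
$$

In the limit this is strictly larger than the average of the claimed upper bounds. ∎
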